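\documentclass[letterpaper, 10 pt, conference]{ieeeconf}

\usepackage{cite,amsmath,amssymb}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{dfn}{Definition}
\newcommand{\ALG}{\mathrm{ALG}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\LP}{\mathrm{LP}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}

\title{\LARGE \bf
Every Finite Online Packing Problem Is One-Way Trading up to an Additive Constant
}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When values vary by a factor $\theta$, the one-way trading problem (OTP) and the online knapsack problem (OKP) with infinitesimal items both have optimal competitive ratio $\ln\theta+1$. We show that this agreement is an instance of a general law, which needs neither small items nor a convex constraint. For \emph{every} packing constraint on finitely many types of indivisible items, the optimal randomized ratio is $\ln\theta+O(1)$, where the additive term depends only on the constraint. Thus the combinatorial difficulty of a problem is added to the ratio of the OTP, whereas the existing general methods multiply the two. The result covers knapsacks with large integer weights, call admission on any fixed network, and combinatorial auctions with unit supply. One threshold-based algorithm attains it in all cases, and its additive term has the optimal worst-case order. An offline $\gamma$-approximation algorithm suffices for the leading term $\gamma\ln\theta$, and we also prove a converse reduction.
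\end{abstract}

\section{INTRODUCTION}
An online algorithm that allocates limited capacity faces two difficulties. It does not know how valuable later requests will be, and it does not know which of them will fit with those it has accepted.

The one-way trading problem (OTP) isolates the first difficulty. One divisible unit is sold at prices that arrive online from $[L,U]$, and the optimal competitive ratio is $\ln\theta+1$, where $\theta=U/L$ \cite{elyaniv,cao}. The online knapsack problem (OKP) with value-to-weight ratios in $[L,U]$ has the same ratio if its items are infinitesimal \cite{zhou}. Cao, Sun and Tsang \cite{cao} obtained both facts from one threshold-based algorithm. They identified the infinitesimal assumption as the link between the problems, and proposed to carry the unification further.

The general online packing problem (OPP) has both difficulties. Items are indivisible and belong to finitely many types. An arbitrary constraint, known in advance, specifies which collections of types fit together. A single item may block all the others, and the natural linear relaxation may have a large integrality gap.

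Logarithmic ratios are known for many such problems when items are small or divisible. Examples are routing \cite{aap}, packing programs \cite{bn}, knapsacks with several dimensions \cite{yang} or departures \cite{departures}, and bundle trading \cite{bundle}. The sharper bound $\ln\theta+O(1)$ is known for special structures, including fractional multiple knapsacks \cite{multiple} and the assignment of identical units \cite{ma,static}. The general methods, however, lose a factor that depends on the constraint. Choosing a value threshold at random \cite{abfr} gives $\rho(\ln\theta+1)$, where $\rho$ is the ratio for equal values, and $\rho$ can be polynomial in the size of a network \cite{bfl}. Rounding a fractional solution multiplies its ratio by the rounding loss. For fractional packing in a general convex region, the logarithm in \cite{kms} is multiplied by the distortion of an approximating norm. See \cite{kmps} for a recent general approach to fractional problems.

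We show that no such factor is needed. To our knowledge, it was not known that the coefficient of $\ln\theta$ can be bounded independently of the constraint. We make three contributions.
\begin{itemize}
\item We give one threshold-based algorithm with ratio $\ln\theta+O(1)$ for every OPP. For the OKP, it allows items as large as the knapsack.
\item We prove that its additive term has the optimal order in the worst case.
\item We give reductions in both directions between the coefficient of $\ln\theta$ and the approximation factor of the offline problem.
\end{itemize}

The additive term can be large, so the improvement concerns wide ranges of values. Our lower bounds show that this limitation is inherent.

Several of our ingredients are classical. Exponential thresholds appear in \cite{aap,zhou,cao}. Choosing the configuration of largest price is the rule of max-weight scheduling \cite{te} and of fractional covering algorithms \cite{pst}. Potentials on unused space are used in stochastic bin packing \cite{gr}. The new step is a joint update of prices and unused space under which prices never fall and no multiplicative loss occurs.

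\section{A UNIFIED ALGORITHM AND OUR RESULTS}
\subsection{Notations}
A \emph{system} on $n$ types is a finite, downward closed set $\cS\subset\mathbb{Z}_{\ge0}^n$ that contains the unit vectors $e_1,\dots,e_n$. Its elements are called \emph{plans}. Requests arrive one at a time, and their number is unknown. Request $t$ is a finite nonempty menu $M_t$ of options. An option $o=(i,w,v)$ has a type $i$, a weight $w$ and a value $v$, with $v/w\in[L,U]$ and $L>0$. The algorithm knows $\cS,L,U$, and it irrevocably accepts at most one option of each request on arrival. The \emph{load} of type $i$ is the total accepted weight of that type. A solution is feasible if its load vector is at most some plan.

\emph{In the OPP all weights equal $1$}, so the load vector simply has to be a plan. We carry weights $w\in(0,1]$ through the analysis only to handle small knapsack items in Section~\ref{sec:okp}.

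For $\cS=\{0,1\}$, a randomized algorithm is a one-way trading algorithm, with acceptance probabilities as the traded amounts. In an integer knapsack problem of any dimension, a type is a size vector. In call admission, a type is a path, and a menu lists the paths between two terminals. In a combinatorial auction, a type is a bundle, and a menu lists the positive values of a bidder.

Define
\[
r_i=\max_{S\in\cS}S_i,\quad r=\max_{S\in\cS}\sum_iS_i,\quad \kappa=\frac{r}{\min_i r_i}.
\]
A \emph{cover} is a vector $(z_S)_{S\in\cS}\ge0$ with $\sum_S z_SS_i\ge r_i$ for all $i$. Let $\chi$ be the least mass $\sum_Sz_S$ of a cover, and fix a cover $z$ of that mass. The plans $r_ie_i$ form a cover, so $1\le\chi\le n$. For the independent sets of a graph, $\chi$ is the fractional chromatic number. All our upper bounds remain valid if $z$ is any cover of mass $\chi\le n$.

For a price vector $p\ge0$, write $\|p\|=\max_{S\in\cS}p\cdot S$. This function is monotone, homogeneous and subadditive, and
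\begin{equation}\label{eq:norm}
\|p\|\le\sum_ir_ip_i.
\end{equation}
A \emph{$\gamma$-oracle} takes $p$ and returns a plan $S$ with $p\cdot S\ge\|p\|/\gamma$. Exhaustive search gives $\gamma=1$.

The offline optimum is at most the value $\LP$ of
\begin{equation}\label{eq:primal}
\begin{aligned}
\underset{x,\xi\ge0}{\text{maximize}}\quad&\sum_t\sum_{o\in M_t}v_ox_{to}\\
{\rm s.t.}\quad&\sum_t\sum_{o\in M_t:\,i_o=i}w_ox_{to}\le\sum_S\xi_SS_i,\ \forall i,\\
&\sum_S\xi_S\le1,\qquad\sum_{o\in M_t}x_{to}\le1,\ \forall t.
\end{aligned}
\end{equation}
Note that $\LP\le rU$. The dual problem can be written as
\begin{equation}\label{eq:dual}
\begin{aligned}
\underset{p,\beta\ge0}{\text{minimize}}\quad&\|p\|+\sum_t\beta_t\\
{\rm s.t.}\quad&\beta_t+wp_i\ge v,\ \forall t,\ (i,w,v)\in M_t.
\end{aligned}
\end{equation}

\subsection{A Unified Algorithm}
Fix a step size $\delta\in(0,1]$, and put
\begin{equation}\label{eq:alpha}
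\alpha_0=\ln(\kappa\theta)+2\chi\ln\frac n\chi+4\chi,\qquad A=(1+\delta)\alpha_0.
\end{equation}
We deterministically simulate one \emph{copy} of the system for each point of $[0,A)$. The actual algorithm draws one point uniformly at the start and follows that copy. The \emph{mass} of a set of copies is its length. To \emph{open} mass $a$ with plan $S$ means to assign $S$ to the next unused interval of length $a$.

The first mass $\chi$ follows a \emph{flat rule}, which plays the role of the constant segment of the threshold in \cite{cao}. For each $S$, mass $z_S$ of these copies has plan $S$, with an offset $u$ spread uniformly over $[0,1)$. Represent each request by its most valuable option. Suppose this option has type $i$, and let $W$ be the total weight of the earlier representatives of type $i$. The copy $(S,u)$ accepts it if and only if
\begin{equation}\label{eq:flat}
W<r_i\quad\text{and}\quad(u+W/r_i)\bmod1<S_i/r_i.
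\end{equation}

The other copies are managed by Algorithm~\ref{alg}, which also sees every request. The \emph{room} of type $i$ in an open copy with plan $S$ is the positive part of $S_i$ minus its load of type $i$. The algorithm keeps a \emph{stock} $y_i\ge0$, which records spare room in units of $r_i$, and a common price scale $c>0$.

\begin{dfn}
The threshold function is $\phi(y)=\min\{1,e^{-y/2}\}$. The current price of type $i$ is $p_i=c\,\phi(y_i)/r_i$.
\end{dfn}

To \emph{sell} mass $x$ of an option $(i,w,v)$, we let mass $x$ of these copies accept it. We use the leftmost open copies that have positive room of type $i$ and have not yet served the current request. The \emph{pseudo-cost} of the sale is
\begin{equation}\label{eq:cost}
C=c\int_{y_i-xw/r_i}^{y_i}\phi(y)\,dy.
\end{equation}

Let $\Lambda_k=(1+2\delta)^kL\min_ir_i$, and let $K\ge0$ be the least integer with $\Lambda_K\ge rU$. The sales are divided into phases $k=0,\dots,K-1$. Phase $k$ begins with a call to \textsc{Restock}. It ends when the pseudo-costs of its sales add up to $\Lambda_{k+1}-\Lambda_k=2\delta\Lambda_k$.

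\begin{algorithm}[t]
\caption{A Unified Algorithm}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} For each $S$, open mass $(1+2\ln\frac n\chi)z_S$ with plan $S$. Set $y_i=2\ln\frac n\chi$ for all $i$, $c=\Lambda_0/\chi$ and $k=0$. If $K>0$, call \textsc{Restock}.
\FOR{the $t$th request}
\STATE Set $s=0$.
\WHILE{$s<1$, $k<K$ and some option has $v>wp_i$}
\STATE 1. Choose $(i,w,v)\in M_t$ maximizing $v-wp_i$.
\STATE 2. Sell the largest mass $x\le\min\{\delta,1-s\}$ that keeps the pseudo-cost of phase $k$ at most $2\delta\Lambda_k$.
\STATE 3. Set $s\gets s+x$ and $y_i\gets y_i-xw/r_i$.
\STATE 4. If $y_i<0$, open mass $-y_i$ with plan $r_ie_i$ and set $y_i\gets0$.
\STATE 5. If phase $k$ has ended, set $k\gets k+1$ and then, if $k<K$, call \textsc{Restock}.
\ENDWHILE
\ENDFOR
\STATE \textbf{Procedure} \textsc{Restock}:
\STATE R1. Call the oracle on $p$ to get a plan $S$. Multiply $c$ by $\max\{1,\Lambda_k/(p\cdot S)\}$.
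\STATE R2. Open mass $2\ln(1+\delta)$ with plan $S$, add $2\ln(1+\delta)S_i/r_i$ to each $y_i$, and multiply $c$ by $1+\delta$.
\end{algorithmic}
\end{algorithm}

New stock would ordinarily lower prices, so that earlier rejections would no longer be justified in the dual. Step R2 prevents this by raising the scale. The exponent $1/2$ in $\phi$ makes the raise affordable: half of each pseudo-cost pays for the price increase caused by the sale, and the other half pays for the raise.

\subsection{Main Results}
Let $\ALG$ be the expected value of an online algorithm and $\OPT$ the offline optimum. The algorithm is $\alpha$-competitive if $\OPT\le\alpha\,\ALG$ on every instance fixed in advance. Let $\alpha^*$ be the infimum of the attainable ratios. Randomization is essential, since deterministic algorithms cannot beat $\theta$ even for $\cS=\{0,1\}$.

\begin{theorem}[Universality]\label{thm:main}
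For every system and every $\theta\ge1$, the OPP satisfies
\[
\ln\theta+1\le\alpha^*\le\ln\theta+\ln\kappa+2\chi\ln\frac n\chi+4\chi.
\]
More precisely, with a $\gamma$-oracle the unified algorithm guarantees $\LP\le\gamma(1+\delta)^4\alpha_0\,\ALG$.
\end{theorem}

The expression $2\chi\ln(n/\chi)+4\chi$ increases with $n$, and with $\chi$ for $\chi\le n$. In particular, we always have
\begin{equation}\label{eq:simple}
\alpha^*\le\alpha_0\le\ln(\kappa\theta)+4n.
\end{equation}
The dependence on $n$ is logarithmic when $\chi$ is bounded. For example, independent sets in a planar graph have $\alpha^*\le\ln\theta+9\ln n+16$.

The next theorem shows that both structural contributions are needed. Write $H_d=\sum_{h=1}^d1/h$.

\begin{theorem}[Tightness]\label{thm:lower}
(a) For all integers $m,d\ge2$ there is a system with $n=md$, $\chi=m$ and $\kappa=d$ such that, for $\theta\ge dH_d^{m-1}$,
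\[
\alpha^*\ge\ln\theta+1+(m-1)(H_d-1-\ln H_d).
\]
Hence $\alpha^*=\ln\theta+\Theta(\chi\ln(n/\chi))$ for these systems and these $\theta$.

(b) For every integer $\kappa\ge1$ there is a system with $n=2$ and this value of $\kappa$ such that $\alpha^*\ge\ln(\kappa\theta)+1$ for $\theta\ge\kappa$.
\end{theorem}

When computation is limited, the coefficient of $\ln\theta$ is governed by the offline problem.

\begin{theorem}[Reductions]\label{thm:oracle}
(a) A $\gamma$-oracle yields a $\gamma(\alpha_0+6)$-competitive algorithm that makes $O(\alpha_0^2)$ oracle calls in total. Given the $r_i$ and a cover, its other work is polynomial in $\alpha_0$ and the input size, counting arithmetic operations, $\exp$ and $\ln$ as unit steps.

(b) Let $0<\epsilon<1$ and $\theta\ge r/\epsilon$. Given $p\ge0$, one run of any $\alpha$-competitive algorithm on at most $nr(1+\epsilon^{-1}\ln\theta)$ requests produces a random plan $S$ with
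\[
\E[p\cdot S]\ge(1-\epsilon)^2\,\frac{\ln(\epsilon\theta/r)}{\alpha}\,\|p\|.
\]
\end{theorem}

Consider a family of systems with $r$ polynomial in $n$. Suppose an online algorithm has ratio $\gamma\ln\theta+\mathrm{poly}(n)$ and runs in time polynomial in $\ln\theta$ and the input size. Taking $\ln\theta$ polynomial in $n/\epsilon$ in part (b) gives a polynomial-time offline algorithm with factor $\gamma(1+O(\epsilon))$ in expectation. So the coefficient in part (a) cannot be improved without improving the offline algorithm.

Finally, we return to the OKP. None of the following results assumes small items, and the last two allow infinitely many kinds of items.

\begin{theorem}[Knapsack]\label{thm:okp}
Let value-to-weight ratios lie in $[L,U]$.

(a) With integer weights and integer capacity $B$, we have $\alpha^*\le\ln\theta+2\ln B+4B$.

(b) With arbitrary weights in $(0,1]$ and $0<\epsilon\le1/2$, capacity $1+\epsilon$ suffices for ratio $\ln\theta+O(\epsilon^{-1}\ln(1/\epsilon))$ against the optimum with capacity $1$.

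(c) In the setting of (a), let each item occupy the knapsack only during a specified interval of at most $D$ integer time slots. Let its value per unit weight and per slot lie in $[L,U]$. For $\theta\ge16$ and any horizon, $\alpha^*\le\ln\theta+O(BD^2\ln\ln\theta)$.
\end{theorem}

Section~\ref{sec:analysis} proves the upper bound of Theorem~\ref{thm:main} and derives Theorem~\ref{thm:okp}. Section~\ref{sec:lower} proves the lower bounds. Theorem~\ref{thm:oracle} is proved in the Appendix.

\section{COMPETITIVE ANALYSIS}\label{sec:analysis}
\subsection{Primal-Dual Competitive Analysis}
Let $F$ be the value collected by the flat rule, integrated over its copies. Let $G$ be the sum of $xv$ over all sales. Then $\ALG=(F+G)/A$. Every sale has mass $\delta$, or brings $s$ to $1$, or ends a phase, so each while-loop terminates.

The following lemma adapts the three-part scheme of \cite{cao} to the dual (\ref{eq:dual}).

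\begin{lemma}\label{lem:pd}
We have $\LP\le\gamma(1+\delta)^3A\cdot\ALG$ under the following conditions.
\begin{itemize}
\item (\textit{Feasible Solutions}) All openings and sales can be carried out within $[0,A)$.
\item (\textit{Initial Inequality}) $F\ge\min\{\LP,\Lambda_0\}$.
\item (\textit{Incremental Inequalities}) No step lowers a price, and $\|p\|\le\gamma\Lambda_{k+1}$ throughout phase $k$.
\end{itemize}
\end{lemma}

\begin{proof}
If $F\ge\LP$, there is nothing to prove. Otherwise $F\ge\Lambda_0$, and it is enough to show that
\begin{equation}\label{eq:goal}
\LP\le\gamma(1+\delta)^3(G+\Lambda_0).
\end{equation}
The interval in (\ref{eq:cost}) has length at most $\delta$, so $\phi$ varies on it by a factor of at most $e^{\delta/2}\le1+\delta$. With $p_i$ the price just before the sale, this gives
\begin{equation}\label{eq:sale}
xv\ge x(v-wp_i)+\frac{C}{1+\delta}.
\end{equation}
Let $k$ be the final value of the phase counter. The pseudo-costs of all sales add up to at least $\Lambda_k-\Lambda_0$.

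Suppose that $k=K$. Every sale has $v>wp_i$, so (\ref{eq:sale}) gives
\[
\LP\le rU\le\Lambda_K\le(1+\delta)G+\Lambda_0,
\]
and (\ref{eq:goal}) follows.

Suppose that $k<K$. Let $p^*$ be the final price vector, and set
\[
\beta_t=\max\Big\{0,\max_{(i,w,v)\in M_t}(v-wp_i^*)\Big\}.
\]
Then $(p^*,\beta)$ is feasible for (\ref{eq:dual}). Prices never exceed $p^*$, so by Step 1 every sale for request $t$ has $v-wp_i\ge\beta_t$. For the same reason, if $\beta_t>0$, the loop for request $t$ can end only with $s=1$. Summing (\ref{eq:sale}) over all sales, we get
\[
G+\Lambda_0\ge\sum_t\beta_t+\frac{\Lambda_k}{1+\delta}.
\]
Weak duality gives $\LP\le\gamma(1+2\delta)\Lambda_k+\sum_t\beta_t$. Since $1+2\delta\le(1+\delta)^2$, these two inequalities imply (\ref{eq:goal}).
\end{proof}

\subsection{Analysis of OPP}
The main point is that the stock seldom runs out. Although the plans are chosen before the demand is known, the mass opened in Step 4 is bounded independently of the number of phases.

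\begin{lemma}\label{lem:stock}
The total mass opened in Step 4 is at most $2\chi$.
\end{lemma}

\begin{proof}
Let $\mu$ be the mass opened so far in Step 4, and define
\[
\Psi=\mu+2\sum_i\phi(y_i).
\]
Initially $\Psi=2\chi$.

Consider a sale together with Steps 3 and 4, and split the integral in (\ref{eq:cost}) at $0$. The part over $y\ge0$ equals the increase of $2\phi(y_i)$, because $\phi=-2\phi'$ there. The part over $y<0$ equals the increase of $\mu$, because $\phi=1$ there. Therefore
\begin{equation}\label{eq:psi}
\Delta\Psi=\Delta\mu+2\Delta\phi(y_i)=C/c.
\end{equation}

Now consider phase $k$. Let $c,y,p$ be the values just after Step R1, so that $p\cdot S\ge\Lambda_k$. Since $y\ge0$, Step R2 multiplies $\phi(y_i)$ by $(1+\delta)^{-S_i/r_i}$. By concavity,
\[
1-(1+\delta)^{-a}\ge\frac{a\delta}{1+\delta}\qquad(0\le a\le1).
\]
Hence Step R2 lowers $\Psi$ by at least
\[
\frac{2\delta}{1+\delta}\sum_i\frac{\phi(y_i)S_i}{r_i}
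=\frac{2\delta\,(p\cdot S)}{(1+\delta)c}
\ge\frac{2\delta\Lambda_k}{(1+\delta)c}.
\]
All sales of the phase take place at scale $(1+\delta)c$, and their pseudo-costs add up to at most $2\delta\Lambda_k$. By (\ref{eq:psi}), they raise $\Psi$ by no more than Step R2 lowered it. Thus $\mu\le\Psi\le2\chi$ at all times.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
We verify the conditions of Lemma~\ref{lem:pd}, and check that every copy respects its plan.

(\textbf{Feasible Solutions}) Since $\ln(1+2\delta)\ge2\delta/(1+\delta)$, we have
\begin{equation}\label{eq:K}
K\le1+\frac{1+\delta}{2\delta}\ln(\kappa\theta).
\end{equation}
So Step R2 opens total mass at most $2\delta K\le2\delta+(1+\delta)\ln(\kappa\theta)$. The flat rule uses mass $\chi$, the initialization uses $\chi+2\chi\ln(n/\chi)$, and Step 4 uses at most $2\chi$. The sum is at most
\[
\alpha_0+\delta\big(2+\ln(\kappa\theta)\big)\le A.
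\]

Let $R_i$ be the room of type $i$, integrated over the copies opened by Algorithm~\ref{alg}. We claim that
\[
R_i\ge r_i(y_i+1).
\]
This holds initially because $z$ is a cover. Every later opening raises both sides equally. A sale of type $i$, with Step 3, lowers the right side by $xw$ and the left side by at most $xw$. This proves the claim.

Before a sale we have $y_i\ge0$, and hence $R_i\ge r_i$. No copy has room greater than $r_i$, so the copies with positive room of type $i$ have mass at least $1$. Those that have already served the current request have mass $s$. Since $x\le1-s$, the sale can be carried out.

If all options of type $i$ have weight $1$, then rooms of type $i$ are integers, and no sale takes a load above its plan. For such a type, the numbers $W<r_i$ in (\ref{eq:flat}) are distinct integers. Exactly $S_i$ of the integers $0,\dots,r_i-1$ satisfy (\ref{eq:flat}), so the flat rule also respects the plan. Thus every copy is feasible in the OPP.

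(\textbf{Initial Inequality}) A representative of type $i$ with $W<r_i$ is accepted by mass $\sum_Sz_SS_i/r_i\ge1$. If every representative has $W<r_i$, then
\[
F\ge\sum_t\max_{o\in M_t}v_o\ge\LP.
\]
Otherwise, for some type $i$, the representatives with $W<r_i$ have total weight at least $r_i$. In that case $F\ge Lr_i\ge\Lambda_0$.

(\textbf{Incremental Inequalities}) Steps 3 and R1 can only raise prices, and Step 4 leaves them unchanged. Step R2 multiplies $p_i$ by
\[
(1+\delta)^{1-S_i/r_i}\in[1,1+\delta].
\]
So no step lowers a price.

We show by induction that $\|p\|\le\gamma\Lambda_k$ just before phase $k$. For $k=0$, (\ref{eq:norm}) gives $\|p\|\le c\chi=\Lambda_0$. If Step R1 changes the scale, then afterwards $p\cdot S=\Lambda_k$. The oracle guarantee is invariant under scaling, so $\|p\|\le\gamma\Lambda_k$ still holds. After Step R2 we therefore have $\|p\|\le\gamma(1+\delta)\Lambda_k$.

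By (\ref{eq:psi}), a sale raises $r_ip_i=c\phi(y_i)$ by at most $C/2$. By subadditivity and (\ref{eq:norm}), it raises $\|p\|$ by at most $C/2$. Hence, throughout phase $k$,
\[
\|p\|\le\gamma(1+\delta)\Lambda_k+\delta\Lambda_k\le\gamma\Lambda_{k+1}.
\]
This completes the induction and verifies the last condition.

Lemma~\ref{lem:pd} now gives the ratio $\gamma(1+\delta)^4\alpha_0$. Taking $\gamma=1$ and $\delta\to0$ gives $\alpha^*\le\alpha_0$.
\end{proof}

\subsection{Analysis of OKP}\label{sec:okp}
Unit weights were used above only to show that loads stay within the plans. For a type $i$ with weights in $(0,1]$, the load of a copy with plan $S$ is at most $S_i+2$. Indeed, a sale is made only into positive room, so it overshoots by less than $1$. Under the flat rule, the accepted values of $W$ lie in at most two intervals of total length $S_i$. The items that start in one interval weigh at most its length plus $1$. The value guarantee is unchanged.

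\begin{proof}[Proof of Theorem~\ref{thm:okp}]
(a) Let the type of an item be its knapsack weight, and count each item as one unit of its type. Then $n=\kappa=B$, and values lie in $[L,BU]$. Apply (\ref{eq:simple}).

(b) Let $q=\lceil5/\epsilon\rceil$ and $a_j=(1+1/q)^{j-1}/q$ for $j\ge1$. An item of knapsack weight $a\le1/q$ becomes an option of type $0$ and weight $qa$. An item with $a\in(a_j,a_{j+1}]$ becomes an option of type $j$ and weight $1$. Only indices with $a_j<1$ occur, so $n=O(q\ln q)$. The plans are the nonnegative integer vectors with
\[
S_0/q+\sum_{j\ge1}a_jS_j\le1+1/q.
\]
Every solution of the unit knapsack is dominated by a plan, obtained by rounding its load of type $0$ up to an integer. So $\LP$ is at least the knapsack optimum. The knapsack weight accepted by a copy with plan $S$ is at most
\[
\frac{S_0+2}{q}+\sum_{j\ge1}a_{j+1}S_j\le\Big(1+\frac1q\Big)^2+\frac2q\le1+\epsilon.
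\]
The options have $v/w\in[L/q,U]$, and $\kappa\le q+1$. By (\ref{eq:simple}), $\alpha_0\le\ln\theta+O(q\ln q)$. A sufficiently small $\delta$ gives the claim.

(c) Let $q=\lceil\ln\theta\rceil\ge3$. Cut time into blocks of $qD$ slots with a uniformly random shift, and reject all items that meet two blocks. Each item survives with probability at least $1-1/q$. Hence the optima of the blocks add up to at least $(1-1/q)\OPT$ in expectation.

Run the unified algorithm separately in each block. A type consists of a weight, a duration and a starting slot, and each item is one unit of its type. Thus $n\le qBD^2$ and $\kappa\le qBD$, and values lie in $[L,BDU]$. Group the types by weight, duration and starting slot modulo $D$. Types in one group occupy disjoint intervals, so taking $r_i$ items of each of them gives a plan. Hence $\chi\le BD^2$, and
\[
\alpha_0\le\ln\theta+\ln(qB^2D^2)+2BD^2(\ln q+2).
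\]
Dividing by $1-1/q$ and using $q\ge\ln\theta$ proves the claim.
\end{proof}

\section{LOWER BOUNDS}\label{sec:lower}
All requests in this section have one option, of weight $1$. We first restate the usual summation argument for the OTP \cite{elyaniv,cao} in a form that applies to any system.

\subsection{Lower Bounds from OTP}
\begin{lemma}\label{lem:ladder}
Consider a random instance, independent of the algorithm, with stages $0,\dots,J$ and fixed scales $0<\sigma_0\le\dots\le\sigma_J$. Suppose that the optimum after stage $j$ is always at least $O_j$, and put $O_{-1}=0$. If an $\alpha$-competitive algorithm collects value $g_j$ in stage $j$, then
\begin{equation}\label{eq:ladder}
\alpha\sum_{j=0}^J\frac{\E[g_j]}{\sigma_j}\ge\sum_{j=0}^J\frac{O_j-O_{j-1}}{\sigma_j}.
\end{equation}
\end{lemma}

\begin{proof}
Every prefix is an instance, so $\alpha\E[g_0+\dots+g_j]\ge O_j$. Multiply by $1/\sigma_j-1/\sigma_{j+1}\ge0$, where $1/\sigma_{J+1}=0$, and sum over $j$.
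\end{proof}

A \emph{ladder} of type $i$ from $a$ to $b$ is a sequence of stages whose scales form a geometric progression from $a$ to $b$. The stage of scale $\sigma$ consists of $r_i$ requests of type $i$ and value $\sigma/r_i$, and we take $O=\sigma$ for it. Each accepted item contributes $1/r_i$ to $\sum_jg_j/\sigma_j$.

We let the common ratio of the progression tend to $1$. In the limit, a ladder that starts the instance contributes $1+\ln(b/a)$ to the right side of (\ref{eq:ladder}). A ladder that follows a stage with $O=a$ contributes $\ln(b/a)$.

\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:main}]
Use a ladder of type $1$ from $r_1L$ to $r_1U$. At most $r_1$ items are accepted, so $\sum_jg_j/\sigma_j\le1$. Hence $\alpha\ge1+\ln\theta$.
\end{proof}

\subsection{Lower Bounds of the Additive Term}
We now insert stages in which the optimum grows faster than it does along a ladder. They use randomly shrinking sets, as in the classical lower bound for online matching \cite{kvv}.

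\begin{proof}[Proof of Theorem~\ref{thm:lower}]
(a) Split the types into $m$ groups of size $d$. The plans are the indicator vectors of sets contained in a single group. Then $r_i=1$, $\kappa=d$ and $\chi=m$.

A \emph{tournament} of scale $\sigma$ on a group is one stage, consisting of rounds $h=d,d-1,\dots,1$. In round $h$, each of the $h$ remaining types is offered once, in a fixed order, with value $\sigma/h$. If $h>1$, a uniformly random remaining type is then eliminated. Call the last remaining type the \emph{winner}. Accepting the last offer of every type is feasible and yields $\sigma H_d$.

Condition on the algorithm's randomness and on everything drawn before round $h$. Its decisions in that round are then determined, and each remaining type wins with probability $1/h$. So the value of an accepted item is $\sigma$ times the conditional probability that its type wins. It follows that $\E[g]/\sigma$ for the tournament equals the expected number of accepted items of the winning type.

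Fix a type in group $m$, and present the following stages.
\begin{enumerate}
\item A ladder of this type from $L$ to $dL$.
\item For $\ell=1,\dots,m-1$, an independent tournament of scale $dLH_d^{\ell-1}$ on group $\ell$, with $O=dLH_d^\ell$.
\item A ladder of the fixed type from $dLH_d^{m-1}$ to $U$.
\end{enumerate}
The scales are nondecreasing, and all values lie in $[L,U]$. The fixed type and the $m-1$ winners belong to different groups. A feasible solution therefore contains at most one item of these types, and so $\sum_j\E[g_j]/\sigma_j\le1$.

Each tournament contributes $H_d-1$ to the right side of (\ref{eq:ladder}). In the limit, the ladders contribute $1+\ln\theta-(m-1)\ln H_d$ together. This proves the inequality. The quantity $H_d-1-\ln H_d$ is positive for $d\ge2$ and asymptotic to $\ln d$. Together with Theorem~\ref{thm:main}, this gives the stated order.

(b) Let the maximal plans be $(1,0)$ and $(0,\kappa)$. Present a ladder of type $1$ from $L$ to $U$, and then a ladder of type $2$ from $U$ to $\kappa U$. All values lie in $[L,U]$ because $\kappa\le\theta$. Again $\sum_jg_j/\sigma_j\le1$, and (\ref{eq:ladder}) gives $\alpha\ge1+\ln(\kappa\theta)$.
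\end{proof}

The systems of part (a) with $d=2$ occur inside familiar problems. In a two-dimensional knapsack of capacity $(B,B)$, take the pairs $(a,B-a),(B-a,a)$ for integers $0\le a<B/2$. In an auction of $2q$ distinct goods, pair each bundle of size $q$ with its complement. For large $\theta$, the additive term is therefore $\Omega(B)$ in the first problem and exponential in $q$ in the second.

Part (a) also shows that finiteness cannot be dropped from Theorem~\ref{thm:main}. With infinitely many groups of size $d$, the adversary can let $m$ grow with $\theta$. The coefficient of $\ln\theta$ is then at least $(H_d-1)/\ln H_d$, which is unbounded in $d$.

\section{CONCLUSION}
The ratio of one-way trading is, up to an additive constant, the optimal ratio of every finite online packing problem. Small items and convexity are not needed for this. A single threshold-based algorithm attains the bound by pricing spare room across its random choices and restocking with the currently most valuable plan. Under polynomial-time computation, the coefficient of $\ln\theta$ is governed by offline approximability. For large $\chi$ and $n/\chi$, our bounds on the worst-case additive term differ by a factor tending to two. They can be much further apart for an individual system, and we have not determined the best additive term for the knapsack of capacity $B$.

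\section*{APPENDIX}
\begin{proof}[Proof of Theorem~\ref{thm:oracle}]
(a) Take $\delta=1/\alpha_0\le1/4$. Then $(1+\delta)^4\le1+6\delta$, so Theorem~\ref{thm:main} gives the ratio $\gamma(\alpha_0+6)$. There is one oracle call per phase, and $K=O(\alpha_0^2)$ by (\ref{eq:K}).

The number $r$ need not be known exactly. One more oracle call, on the all-ones vector, gives an integer $r'$ with $r/\gamma\le r'\le r$. Define $K$ with $r'$ in place of $r$. Then (\ref{eq:K}) still holds, and the case $k=K$ of Lemma~\ref{lem:pd} gives $\LP\le\gamma\Lambda_K$, which suffices for (\ref{eq:goal}).

On $N$ requests there are at most $N(1+1/\delta)+K$ sales. Store the copies of Algorithm~\ref{alg} as intervals on which the plan and the history are constant. The initialization creates one interval for each plan in the cover. Each later opening creates one more. Each sale splits at most one interval, because it uses the leftmost eligible copies. Thus the simulation has polynomial size. The flat rule needs only the counters $W$ and the sampled pair $(S,u)$.

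(b) We may assume $p\ne0$, and scale $p$ so that $\max_ip_i=r/\epsilon$. Obtain $p'$ by replacing all entries smaller than $1$ by $0$. A plan has at most $r$ items and $\|p\|\ge r/\epsilon$, so $\|p'\|\ge(1-\epsilon)\|p\|$.

Let $J=\lfloor\epsilon^{-1}\ln(\epsilon\theta/r)\rfloor$ and $\sigma_j=Le^{j\epsilon}$ for $0\le j\le J$. In stage $j$, offer $r_i$ requests of value $\sigma_jp_i$ for each type with $p_i'>0$. All values lie in $[L,U]$, there are at most $nr(J+1)$ requests, and we can take $O_j=\sigma_j\|p'\|$.

Return the final load vector $S$ of the online algorithm. It satisfies $p\cdot S=\sum_jg_j/\sigma_j$. By Lemma~\ref{lem:ladder},
\begin{align*}
\alpha\E[p\cdot S]&\ge\big(1+J(1-e^{-\epsilon})\big)\|p'\|\\
&\ge(J+1)\epsilon(1-\epsilon)\|p'\|\\
&\ge(1-\epsilon)^2\ln(\epsilon\theta/r)\,\|p\|.\qedhere
\end{align*}
\end{proof}

\begin{thebibliography}{99}

\bibitem{elyaniv}
R.~El-Yaniv, A.~Fiat, R.~M. Karp, and G.~Turpin, ``Optimal search and one-way trading online algorithms,'' \emph{Algorithmica}, vol.~30, no.~1, pp.~101--139, 2001.

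\bibitem{cao}
Y.~Cao, B.~Sun, and D.~H.~K. Tsang, ``Optimal online algorithms for one-way trading and online knapsack problems: A unified competitive analysis,'' in \emph{Proc. IEEE CDC}, 2020.

\bibitem{zhou}
Y.~Zhou, D.~Chakrabarty, and R.~Lukose, ``Budget constrained bidding in keyword auctions and online knapsack problems,'' in \emph{Proc. WINE}, 2008, pp.~566--576.

\bibitem{aap}
B.~Awerbuch, Y.~Azar, and S.~Plotkin, ``Throughput-competitive on-line routing,'' in \emph{Proc. FOCS}, 1993.

\bibitem{bn}
N.~Buchbinder and J.~Naor, ``Online primal-dual algorithms for covering and packing,'' \emph{Math. Oper. Res.}, vol.~34, no.~2, 2009.

\bibitem{yang}
L.~Yang, A.~Zeynali, M.~H. Hajiesmaili, R.~K. Sitaraman, and D.~Towsley, ``Competitive algorithms for online multidimensional knapsack problems,'' \emph{Proc. ACM Meas. Anal. Comput. Syst.}, vol.~5, no.~3, 2021.

\bibitem{departures}
B.~Sun, L.~Yang, M.~Hajiesmaili, A.~Wierman, J.~C.~S. Lui, D.~Towsley, and D.~H.~K. Tsang, ``The online knapsack problem with departures,'' arXiv:2209.11934, 2022.

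\bibitem{bundle}
Y.~Azar, N.~Buchbinder, R.~Levin, and O.~Vardi, ``Competitive bundle trading,'' arXiv:2507.23047, 2025.

\bibitem{multiple}
B.~Sun, A.~Zeynali, T.~Li, M.~Hajiesmaili, A.~Wierman, and D.~H.~K. Tsang, ``Competitive algorithms for the online multiple knapsack problem with application to electric vehicle charging,'' arXiv:2010.00412, 2020.

\bibitem{ma}
W.~Ma and D.~Simchi-Levi, ``Algorithms for online matching, assortment, and pricing with tight weight-dependent competitive ratios,'' \emph{Oper. Res.}, vol.~68, no.~6, 2020.

\bibitem{static}
B.~Sun, H.~Nekouyan Jazi, X.~Tan, and R.~Boutaba, ``Static pricing for online selection problem and its variants,'' in \emph{Proc. WINE}, 2024.

\bibitem{abfr}
B.~Awerbuch, Y.~Bartal, A.~Fiat, and A.~Ros\'en, ``Competitive non-preemptive call control,'' in \emph{Proc. SODA}, 1994.

\bibitem{bfl}
Y.~Bartal, A.~Fiat, and S.~Leonardi, ``Lower bounds for on-line graph problems with application to on-line circuit and optical routing,'' in \emph{Proc. STOC}, 1996.

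\bibitem{kms}
T.~Kesselheim, M.~Molinaro, and S.~Singla, ``Supermodular approximation of norms and applications,'' arXiv:2406.15180, 2024.

\bibitem{kmps}
T.~Kesselheim, M.~Molinaro, K.~Patton, and S.~Singla, ``Online algorithms via minimax and posterior matching,'' arXiv:2608.01616, 2026.

\bibitem{te}
L.~Tassiulas and A.~Ephremides, ``Stability properties of constrained queueing systems and scheduling policies for maximum throughput in multihop radio networks,'' \emph{IEEE Trans. Autom. Control}, vol.~37, no.~12, 1992.

\bibitem{pst}
S.~A. Plotkin, D.~B. Shmoys, and \'E.~Tardos, ``Fast approximation algorithms for fractional packing and covering problems,'' \emph{Math. Oper. Res.}, vol.~20, no.~2, 1995.

\bibitem{gr}
V.~Gupta and A.~Radovanovi\'c, ``Interior-point-based online stochastic bin packing,'' \emph{Oper. Res.}, vol.~68, no.~5, 2020.

\bibitem{kvv}
R.~M. Karp, U.~V. Vazirani, and V.~V. Vazirani, ``An optimal algorithm for on-line bipartite matching,'' in \emph{Proc. STOC}, 1990.

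\end{thebibliography}
\end{document}
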